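# Exact Nearest Neighbor Search with O(log log n) Expected Metric Evaluations in Spaces of Finite Besicovitch Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact nearest neighbor search when the query is accessible only through metric evaluations. Query and database are drawn from one distribution, which may be arbitrary, and the search radius is not restricted.

Suppose the space has a finite Besicovitch constant, as every subset of a finite-dimensional normed space does. We give a linear-space structure, built in $O(n\log n)$ expected time, whose expected search cost is $O(\log\log n)$ evaluations and $O(\log n)$ time. With space $O(n^{1+\epsilon})$, where $1/\log n\le\epsilon\le1$, the expected number of evaluations is $O(\log(2/\epsilon))$. The hidden factors are polynomial in the Besicovitch constant.

We show that this trade-off is optimal over the class of spaces whose constant is at most 13. We also show that in every space with an infinite constant, some distribution forces $\Omega(n)$ expected evaluations on any method whose correctness rests on the metric axioms alone.

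**Keywords** — Metric Space, Nearest Neighbor, Vantage Point, Besicovitch Constant, Time-Space Trade-off.

## 1 Introduction.

When distances are costly to compute, a nearest neighbor method is judged mainly by how few of them it needs. Yianilos [1] introduced the vp-tree for this setting and proved the following. Suppose that an $n$-point database and the queries come from a distribution under which spheres have probability zero. Then for each $M>1$ there is a radius $\tau>0$ such that search *restricted to radius $\tau$* takes at most $M\lfloor\log_2n+1\rfloor$ expected evaluations. The theorem gives no control over $\tau$, which may lie far below the distance to the nearest neighbor.

We remove both the radius and the condition on the distribution, and reduce the number of evaluations from $\log n$ to $\log\log n$. In return we assume that one classical parameter of the space, its *Besicovitch constant* $\beta$, is finite. There are three results.

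- For finite $\beta$ and queries distributed like the data, $O(\log\log n)$ expected evaluations suffice in linear space. For fixed $\epsilon>0$, a constant number suffices in space $O(n^{1+\epsilon})$. The expected time is $O(\log n)$ in both cases (Theorem 1).
- For infinite $\beta$, no method that relies only on the metric axioms has a sublinear bound valid for all distributions (Theorem 2). Our assumption is therefore exactly the one such a bound requires.
- Over the spaces with $\beta\le13$, the trade-off between storage and evaluations is optimal up to a constant factor in the evaluations (Theorem 3).

The closest earlier work is that of Clarkson [2]. He also treats queries distributed like the data, under a sphere-packing assumption. His bounds are at least logarithmic and grow with the ratio of the largest to the smallest distance in the database.

Karger and Ruhl [3] obtain exact search in logarithmic time when the data have bounded expansion rate, and cover trees [4] address the same setting. This condition can fail even on the real line. For kd-trees, recent upper bounds on search cost assume uniform data [5].

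Approximate search takes logarithmic time in all doubling spaces [6, 7, 8, 9], and Krauthgamer and Lee [6] characterize efficient approximation by the doubling dimension. Kerber and Nigmetov [10] count only evaluations. They obtain $O(\log n)$ for approximate search and note that exact search may need all $n$.

Constant evaluation counts were observed experimentally for Vidal's AESA [11], which stores all pairwise distances, and for its linear-space variant [12]. Both scan the database at query time. Faragó, Linder and Lugosi [13] prove an asymptotically constant count. They assume a regular distribution, together with a finite set of base points whose distances determine the metric up to constant factors. We know of no earlier sublogarithmic bound for metric-only search in near-linear space that holds for every distribution.

Several of our tools are borrowed. Multiway branching on distance goes back to Burkhard and Keller [14], and choosing each vantage point to be consistent with earlier evaluations is the idea of AESA. We use the net-tree of Har-Peled and Mendel [7], and search it through a balanced decomposition in the spirit of Cole and Gottlieb [8]. Our averaging argument descends from those of Stone [15] and Clarkson [2].

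Section 2 develops the geometry, §3 gives the data structure, and §4 proves the lower bounds.

## 2 Geometric Insight and Basic Results.

**2.1 Notation.** The database $S$ consists of points $x_1,\dots,x_n$ of a metric space $(X,d)$, with repeated points stored once. The query is $q$. Query and database are *exchangeable* if the law of $(q,x_1,\dots,x_n)$ is invariant under permutations. Independent draws from one distribution are the main example.

Balls $B(c,r)$ are closed. A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. Logarithms are to base 2. Time and space are measured on a real RAM, with one step for each metric evaluation.

A search method is *certifying* if it learns about $q$ only through values $d(q,x_i)$, and is correct for every one-point metric extension $S\cup\{q\}$, whether or not $q\in X$. This is the black-box model of [6]. The vp-tree is certifying.

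**2.2 The Besicovitch Constant.** Consider balls of radius at least $\rho$ that all reach a ball of radius $\rho$, none containing another's center in its interior. The size of such families governs the Besicovitch covering theorem; see Füredi and Loeb [16]. We use the following form.

**Definition 1** *Points $y_1,\dots,y_m\in X$ are satellites of $c\in X$ at scale $\rho>0$ if*
$$d(y_i,y_j)\ \ge\ \max\{\rho,\ d(y_i,c)-\rho\}\qquad\text{for all } i\ne j.$$
*The Besicovitch constant of $X$ is the supremum of such $m$.*

In a $D$-dimensional normed space the constant is at most $5^D$ [16]. To see this, take $c=0$ and $\rho=1$, and move each satellite of norm above 2 radially to norm 2. The resulting points are 1-separated, and a comparison of volumes gives the bound.

From now on, $O_\beta(\cdot)$ hides a factor $\beta^{O(1)}$ with an absolute exponent.

**Theorem 1** *Let $X$ have Besicovitch constant at most a given integer $\beta\ge2$. Let $n\ge2$ and $1/\log n\le\epsilon\le1$. Every $n$-point database in $X$ can be organized, in expected time $O_\beta(n\log n+n^{1+\epsilon})$, into a structure of size $O_\beta(n^{1+\epsilon})$ that supports certifying exact nearest neighbor search. If query and database are exchangeable, a search uses*
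$$O_\beta(\log(2/\epsilon))\ \text{expected evaluations}\quad\text{and}\quad O_\beta(\log n)\ \text{expected time}.$$

Taking $\epsilon=1/\log n$ gives the linear-space result. The proof occupies the rest of this section and §3, where $X$ and $\beta$ are as in the theorem.

**Lemma 1** *A $\rho$-separated subset of $B(c,2^j\rho)$ has at most $\beta^{j+1}$ points.*

Proof: The points of an $r$-separated subset of $B(c,2r)$ are satellites of $c$ at scale $r$. A maximal such subset therefore gives a cover of $B(c,2r)$ by at most $\beta$ open balls of radius $r$. By iteration, $B(c,2^j\rho)$ is covered by $\beta^{j+1}$ open balls of radius $\rho/2$. Each holds at most one point of the set. □

**2.3 Consistent Vantage Points.** Suppose a search always chooses a vantage point that looks like the query from all earlier vantage points. The next lemma says that only boundedly many such choices can be far from the query, however many scales are involved.

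**Lemma 2** *Let $q,p_1,\dots,p_m\in X$ and $\rho>0$, and put $s_j=d(q,p_j)$. Suppose $s_j\ge3\rho$ for all $j$, and $|d(p_j,p_l)-s_j|\le\rho$ for all $j<l$. Then $m\le\beta^2$.*

Proof: A subsequence along which $s_j$ is nonincreasing consists of satellites of $q$ at scale $\rho$. It has at most $\beta$ terms.

Take instead a subsequence along which $s_j$ increases, with first index $a$. Its points are $(s_a-\rho)$-separated and lie within $s_a+\rho\le2(s_a-\rho)$ of $p_a$. They are satellites of $p_a$ at scale $s_a-\rho$, so again there are at most $\beta$. The Erdős–Szekeres theorem gives $m\le\beta^2$. □

**2.4 Net-trees.** We use [7, Definition 2.1 and Theorem 3.1]. A *net-tree* is a rooted tree with leaf set $S$ in which each internal node has at least two children. A node $v$ has a set $S_v$ of leaves below it, a center $c_v\in S_v$, and a radius $R_v$. These satisfy:

1. Leaves have radius 0. Other radii have the form $\frac{11}{5}11^\ell$ with $\ell$ an integer. Radii strictly decrease from parent to child.
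2. $S_v\subseteq B(c_v,R_v)$.
3. If $v$ has parent $u$, every database point within $R_u/100$ of $c_v$ belongs to $S_v$.

For doubling constant $\lambda$, such a tree can be built in $\lambda^{O(1)}n\log n$ expected time [7]. By the proof of Lemma 1, this is $O_\beta(n\log n)$.

For $t>0$, the *cut* $C(t)$ consists of the nodes $w$ with $R_w<t\le R_{\mathrm{parent}(w)}$, where the root's parent has infinite radius. By property 3, the centers in $C(t)$ are $t/100$-separated. By Lemma 1, a node has at most $\Delta=\beta^8$ children. We count a node among its own ancestors.

**2.5 A Probabilistic Bound.** Put $r=d(q,S)$. An internal node $v$ *grazes* $q$ if
$$R_v<r\qquad\text{and}\qquad d(q,c_v)\le r+R_v .$$
These are the small clusters that their centers cannot rule out. One query may have very many, but the average query has few.

**Lemma 3** *Let $g(q,S)$ be the largest number of nodes grazing $q$ in any net-tree of $S$. If query and database are exchangeable, then $\mathbb E\,g(q,S)=O_\beta(1)$.*

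Proof: Fix points $x_0,\dots,x_n$. For each $i$, fix a net-tree of $S_i=\{x_j:j\neq i\}$ and put $r_i=d(x_i,S_i)$. By exchangeability, it suffices to show that there are $O_\beta(n)$ pairs $(i,v)$ such that node $v$ of the $i$-th tree grazes $x_i$.

List the distinct points among $x_0,\dots,x_n$ in farthest-first order [17]. Let $\rho_z$ be the distance from $z$ to the points before it, with $\rho_z=\infty$ for the first point. For every $t>0$, the points with $\rho_z\ge t$ form a prefix, and every point is at distance less than $t$ from that prefix.

Consider a pair $(i,v)$ and write $R=R_v$. The centers of two children of $v$ are at a distance in $(R/100,2R]$. Their nearest points in the prefix for $t=R/200$ are therefore distinct. The later of the two, $z$, satisfies
$$R/200\le\rho_z\le3R,\qquad d(z,c_v)\le2R .$$
Charge $(i,v)$ to $z$.

For fixed $i$ and $z$, at most three radii $R$ are possible. Nodes of radius $R$ belong to $C(11R)$, so by Lemma 1 only $O_\beta(1)$ of them have centers within $2R$ of $z$. Thus each $i$ charges $z$ only $O_\beta(1)$ times.

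Every $i$ that charges $z$ satisfies
$$r_i>\rho_z/3,\qquad d(x_i,z)\le r_i+600\rho_z,\qquad d(x_i,x_j)\ge r_i\quad(j\ne i).$$
Those $x_i$ with $r_i\ge600\rho_z$ are satellites of $z$ at scale $600\rho_z$. The others are $\rho_z/3$-separated and lie in $B(z,1200\rho_z)$. So $O_\beta(1)$ indices charge each $z$. □

## 3 Algorithms and Data Structures.

Call an internal node $v$ *$a$-near* if $d(q,c_v)\le aR_v$. The parent $u$ of a 2-near node $v$ is also 2-near, since $d(q,c_u)\le2R_v+R_u\le2R_u$.

The search first finds a 14-near node whose radius is at most that of every 2-near node. It then runs branch-and-bound from that scale, where only grazing nodes remain to be opened. We assume that $S$ has at least two distinct points.

**3.1 Shell Trees.** For a small set of nodes, the first task is performed by a vp-tree of bounded depth and large degree. We call it a *shell tree*.

**Lemma 4** *There is an integer $\kappa=O(\beta^2)$ such that each set $V$ of $m\ge2$ internal nodes has a structure of size and construction time at most $m^\kappa$ with the following properties. A query takes at most $\beta^2+1$ evaluations and $O(\beta^2\log m)$ time. It returns either nothing or a 14-near member of $V$. If $q\in X$ and some $v\in V$ is 2-near, it returns a node of radius at most $R_v$.*

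Proof: Start with all of $V$ as candidates. Choose a candidate $u$ of least radius and evaluate $s=d(q,c_u)$. If $s\le14R_u$, return $u$. Otherwise discard every candidate $v$ with
$$|s-d(c_u,c_v)|>2R_v ,$$
which includes $u$, and repeat while candidates remain. A 2-near node is never discarded, so the result has the required radius.

Suppose $q\in X$ and the first $k$ choices all fail. Let their centers be $p_1,\dots,p_k$ and their radii $R_1\le\dots\le R_k$. Put $s_j=d(q,p_j)$ and $\rho=2R_k$. Each choice survived the earlier tests, so $|s_j-d(p_j,p_l)|\le\rho$ for $j<l$. Also $s_k>7\rho$, and for $j<k$,
$$7\rho<s_k\le s_j+d(p_j,p_k)\le2s_j+\rho .$$
Hence every $s_j$ exceeds $3\rho$, and Lemma 2 gives $k\le\beta^2$. Stopping after $\beta^2+1$ evaluations therefore loses nothing.

Each step depends only on the position of $s$ relative to the numbers $14R_u$ and $d(c_u,c_v)\pm2R_v$. We can thus tabulate the procedure as a decision tree of depth $\beta^2+1$ and degree at most $4m+3$. A query selects each branch by binary search. □

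**3.2 Layers.** Shell trees are too large to cover the whole net-tree, so we apply them to pieces of it. Put $G=n^\epsilon\ge2$ and $\gamma=1/(6\kappa)$, and define
$$b_0=1,\qquad f_j=\max\{2,\lfloor(Gb_j)^\gamma\rfloor\},\qquad b_{j+1}=f_jb_j .$$
Let $k$ be the first index with $b_k\ge n$. Since $f_j\ge(Gb_j)^{\gamma/2}$, each step multiplies $\log(Gb_j)$ by at least $1+\gamma/2$. Consequently
$$k=O(\beta^2\log(2/\epsilon)),\qquad k\le\sum_{j<k}\log f_j=O(\log n).\tag{3.1}$$

We choose nested sets of internal nodes $M_k\subseteq\dots\subseteq M_0$, starting with $M_k=\{\text{root}\}$. The *$j$-part* of $a\in M_j$ is the set of internal nodes whose lowest ancestor in $M_j$ is $a$.

To obtain $M_j$ from $M_{j+1}$, traverse each $(j+1)$-part from the bottom up. Whenever the remaining subtree of a node has at least $b_j$ nodes, add that node and detach its subtree. Then $M_0$ contains all internal nodes. Every $j$-part has at most $\Delta b_j$ nodes, and the $j$-part of a newly added node has at least $b_j$. In particular $|M_j|\le1+2n/b_j$.

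For $a\in M_{j+1}$, let $V_j(a)$ be the set of members of $M_j$ in the $(j+1)$-part of $a$. It has at most $1+\Delta f_j$ members. If $f_j\le\Delta$ or $|V_j(a)|=1$, we search it by evaluating all its centers and returning a 14-near member of least radius, if there is one. Otherwise we build its shell tree. That tree has size at most $f_j^{3\kappa}\le(Gb_j)^{1/2}$. The total size and construction time of the shell trees is at most
$$\sum_{j<k}|M_{j+1}|(Gb_j)^{1/2}\le\sum_{j<k}\frac{2n}{b_j}(Gb_j)^{1/2}=O(nG).\tag{3.2}$$

Each internal node $u$ also receives a list of neighbors,
$$F(u)=\{w\in C(R_u):d(c_u,c_w)\le29R_u\}.$$
By Lemma 1 it has $O_\beta(1)$ members. If $u$ is 14-near, the triangle inequality shows that $F(u)$ contains every 2-near member of $C(R_u)$, and an ancestor of every nearest neighbor of $q$.

Finally, for $u\in M_{j+1}$ we store the set $H_j(u)$ of lowest $M_{j+1}$-ancestors of the internal nodes in $F(u)$. Since $\sum_j|M_j|=O(n)$, all the lists occupy $O_\beta(n)$ space. Given the lists $F$, the sets $M_j$, $V_j$ and $H_j$ take $O_\beta(nk)$ time to compute.

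To compute the lists $F$, sweep through the positive radii $t$ in decreasing order. At each step, pass from $C(11t)$ to $C(t)$ by replacing the nodes of radius $t$ with their children. Maintain a graph on the current cut that joins $a$ and $b$ when $d(c_a,c_b)\le30\max(R_a,R_b)$.

A replaced node $u$ has $O_\beta(1)$ neighbors in this graph. Let $w\in C(t)$ belong to $F(u)$ or be adjacent to a child of $u$. The ancestor of $w$ in the old cut then has its center within $30t$ of $c_u$, so it is $u$ or a neighbor of $u$. Hence $F(u)$ and the new edges can be found in $O_\beta(1)$ time for each $u$.

**3.3 Searching the Structure.**

**Algorithm 1** *Given a query $q$, returns a nearest neighbor. The key of a node $w$ is $d(q,c_w)-R_w$.*

```
function Search(q)
    if the root is not 14-near then
        Q := {root};
    else
        u := root;
        for j := k-1 downto 0
            A := {u};
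            for a ∈ H_j(u)
                search V_j(a), and add any result to A;
            u := a member of A of least radius;
        Q := F(u);
    loop
        remove from Q a node v of least key;
        if v is a leaf then return c_v;
        insert the children of v into Q;
```

Proof of Theorem 1: The bounds on space and construction time follow from §2.4 and §3.2.

For any metric extension $S\cup\{q\}$, the node $u$ is always 14-near. So $Q$ starts with an ancestor of a nearest neighbor, and it keeps one until the search ends. Such an ancestor has key at most $r=d(q,S)$. Every removed node therefore has key at most $r$, and the returned leaf is a nearest neighbor. Thus the search is certifying.

Now let $q\in X$, and suppose the root is 14-near. We claim that after round $j$,

> $u\in M_j$, and no 2-near member of $M_j$ has radius less than $R_u$.

This holds initially with $j=k$. Assume it for $j+1$, and let $u$ be the node at the start of round $j$. Suppose $v\in M_j$ is 2-near with $R_v<R_u$, and let $w$ be its ancestor in $C(R_u)$. All nodes on the path from $v$ to $w$ are 2-near and have radius less than $R_u$. Hence $w\in F(u)$, and no node of the path is in $M_{j+1}$. It follows that $v\in V_j(a)$ for some $a\in H_j(u)$. The search of that set returns a node of radius at most $R_v$, which proves the claim.

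The claim for $j=0$ shows that no internal node entering $Q$ is 2-near. The same holds if the root is not 14-near, since then no node is 2-near. So each internal node $v$ removed from $Q$ satisfies
$$2R_v<d(q,c_v)\le r+R_v ,$$
and therefore grazes $q$.

By (3.1) and Lemma 4, the rounds take $O_\beta(\log(2/\epsilon))$ evaluations and $O_\beta(\log n)$ time. The final loop takes $O_\beta(1+g(q,S))$ evaluations and priority queue operations. Lemma 3 completes the proof. □

Exchangeability enters only in the last sentence. For every $q\in X$, the last display shows that the initial set $Q$ already contains a center within $2r$ of $q$. Factor-2 approximate search thus meets the same bounds in the worst case.

## 4 Lower Bounds.

**4.1 Spaces of Infinite Constant.** The doubling property cannot replace our assumption. For instance, the metric $d(i,j)=2^{-\min(i,j)}$ on distinct positive integers is doubling, but its Besicovitch constant is infinite. Every space with an infinite constant is hard.

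**Theorem 2** *Let $X$ have infinite Besicovitch constant. For every sufficiently large $n$ there is a distribution on $X$ such that, when query and database are drawn independently from it, every certifying method makes at least $n/10$ expected evaluations.*

Proof: Call distinct points $y_1,\dots,y_n$ *opaque* if
$$|d(y_i,y_j)-d(y_j,y_l)|<\min_{a\ne i}d(y_i,y_a)\qquad\text{whenever } i<l,\ j\notin\{i,l\}.\tag{4.1}$$
We first find such points. The *aspect ratio* of a finite set is its largest distance divided by its smallest positive distance. If $X$ has arbitrarily large subsets of aspect ratio at most 25, Ramsey's theorem gives $n$ points of aspect ratio below 2. These are opaque.

Otherwise, take a very large family of satellites of some $c$ at some scale $\rho$. Those within $10\rho$ of $c$ have aspect ratio at most 25. So do those whose distance from $c$ lies in $(10^a\rho,10^{a+1}\rho]$, for any $a\ge1$. Arbitrarily many of these ranges must therefore be occupied. We can select an arbitrarily long sequence of satellites whose distances $s_i=d(y_i,c)$ satisfy $s_i\ge10s_{i+1}$ and $s_i\ge10\rho$.

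For $i<j$ write $d(y_i,y_j)=s_i+t_{ij}s_j$, so that $-0.1\le t_{ij}\le1$. By Ramsey's theorem, keep $n$ points on which either all $t_{ij}\le1/2$ (the low case) or all $t_{ij}>1/2$ (the high case).

The right side of (4.1) is at least $s_i-\rho$. Put $D=d(y_i,y_j)-d(y_j,y_l)$, which is positive when $j>i$.

- If $i<l<j$, then $D\le s_i+s_j-s_l+\rho$.
- If $i<j<l$, then $D=s_i-(1-t_{ij})s_j-t_{jl}s_l$. This is at most $s_i-s_j/2+s_l/10$ in the low case, and at most $s_i-s_l/2$ in the high case.
- If $j<i<l$, then $D=t_{ji}s_i-t_{jl}s_l$. In the low case $|D|\le0.55s_i$. In the high case $0<D\le s_i-s_l/2$.

Each bound is less than $s_i-\rho$, so the points are opaque.

Use the uniform distribution on these points. Suppose $q=y_i\notin S$, and let $E$ be the set of points whose distance to $q$ was evaluated. We claim that $E$ omits at most one database point $y_l$ with $l>i$.

If it omits two, one of them, $x$, is not the answer returned. By (4.1) there is a $t$ with $0<t<d(q,S)$ and $|d(q,p)-d(p,x)|\le t$ for all $p\in E$. Attach a new point $q'$ to each $p\in E$ by an edge of length $d(q,p)$, and to $x$ by an edge of length $t$. The shortest-path metric preserves these lengths and all database distances. The method sees the same values for $q'$ as for $q$, and so gives the same answer. But $x$ is the unique nearest neighbor of $q'$, a contradiction.

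The expected number of evaluations is therefore at least
$$\frac{n-1}{2}\left[\Big(1-\frac1n\Big)^n-\Big(1-\frac2n\Big)^n\right]-1,$$
which exceeds $n/10$ for large $n$. □

**4.2 Limited Storage.** A *$B$-bit scheme* for a family of metrics has two parts. Its preprocessing sees the database and the whole metric, and writes an arbitrary index of $B$ bits. Its search procedure, which is the same for every metric of the family, reads the index for free. It learns anything further about the query or the metric only by evaluating distances among the query and the database points. Both parts may use randomness and unlimited computation. The scheme need not be certifying.

**Theorem 3** *Fix $A\ge0$. Let $n$ be sufficiently large, $1/\log n\le\epsilon\le1$, and $B=\lceil n^{1+\epsilon}\log^An\rceil$. There are a finite set, a distribution $P$ on it, and a family of metrics on it such that:*

1. *Each metric has Besicovitch constant at most 13, and its values are rationals of $O(\log^3n)$ bits.*
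2. *Draw query and database independently from $P$. Every $B$-bit scheme that finds exact nearest neighbors under all these metrics makes, under one of them, at least $\frac1{4800}\log(1/\epsilon)-1$ expected evaluations.*

On these metrics the structure of Theorem 1 occupies $O(n^{1+\epsilon}\log^3n)$ bits, so the two theorems match. In particular, every index of $n\log^{O(1)}n$ bits needs $\Omega(\log\log n)$ evaluations.

We construct the metrics in §4.3 and the distribution in §4.4, and finish the proof in §4.5. The query will conceal a sequence of left and right turns. Each vantage point in effect bets on these turns, and reveals nothing about the turns after its first lost bet.

**4.3 The Metrics.** The points are binary strings of length $L$, with each position designated *public* or *private*. Write $x|k$ for the prefix of length $k$. Let $J\ge10$ be an integer and put $K=10J$. A *noise table* $e$ assigns a value in $\{0,1/K,\dots,(J-1)/K\}$ to each unordered pair of distinct strings of equal length at most $L$.

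For $x\ne y$, let $\phi$ be their first differing position. Let $\delta$ be their first differing public position, or $L+1$ if there is none. Define
$$d(x,y)=2K^{-\phi}+\sum_{k=\phi}^Lt_k(x,y)K^{-k},\tag{4.2}$$
where
$$t_k(x,y)=\begin{cases}(x_\phi-y_\phi)(x_k-y_k)+e\{x|k,\,y|k\}&k<\delta,\\(x_\delta-y_\delta)(x_k-y_k)&k\ge\delta,\ k\text{ public},\\0&k>\delta,\ k\text{ private}.\end{cases}$$

**Lemma 5** *For every noise table, $d$ is a metric with Besicovitch constant at most 13.*

Proof: The coefficient $t_k$ is symmetric and depends only on $x|k$ and $y|k$. Also $|t_k|\le1.1$ and $t_\phi\ge1$. Hence
$$2.9K^{-\phi}\le d(x,y)\le3.2K^{-\phi}.\tag{4.3}$$
Among three distinct strings, two of them, $y$ and $z$, first differ at a position $k$ later than their first difference from the third, $x$. Then $d(y,z)$ is the smallest of the three distances, and $|d(x,y)-d(x,z)|\le2.3K^{-k}\le d(y,z)$. This proves the triangle inequality.

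Consider satellites of $c$ at scale $\rho$. Those at distance less than $2\rho$ from $c$ have mutual distances in $[\rho,4\rho]$. By (4.3), all pairs of them first differ at the same position, so there are at most two.

For each other satellite $y^i$, let $\phi_i$ and $\delta_i$ be its first difference and first public difference from $c$. The $\phi_i$ are distinct, since otherwise (4.3) would give $d(y^i,y^j)<d(y^i,c)/2\le d(y^i,c)-\rho$. Set aside the satellite with the largest value, $\phi^*$, and note that $\rho\le1.6K^{-\phi^*}$.

Among the rest, a pair with $\phi_i<\phi_j$ can satisfy neither of these conditions:

(a) $\phi_j$ is private, $\delta_i>\phi_j$, and $y^i_{\phi_i}=y^j_{\phi_j}$.

(b) $\delta_i<\phi_j$, $\delta_j<\phi^*$, and $y^i_{\delta_i}=y^j_{\delta_j}$.

Indeed, put $k=\phi_j$ in case (a) and $k=\delta_j$ in case (b). The expansions (4.2) of $d(y^i,y^j)$ and $d(y^i,c)$ agree before position $k$, and $t_k(y^i,y^j)\le t_k(y^i,c)-0.9$. Since $k<\phi^*$,
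$$d(y^i,y^j)\le d(y^i,c)-K^{-k}/2<d(y^i,c)-\rho ,$$
contrary to Definition 1.

By (a), at most two of these satellites have $\delta_i\ge\phi^*$. Label each of the others by the bits $y^i_{\phi_i}$ and $y^i_{\delta_i}$, and by whether $\phi_i$ is private. Suppose two with $\phi_i<\phi_j$ share a label. Since (b) fails, $\delta_i\ge\phi_j>\phi_i$. So $\phi_i$ is private, and hence so is $\phi_j$. Then $\delta_i>\phi_j$ and (a) holds, a contradiction. There are eight labels, so the total is at most $2+1+2+8=13$. □

**4.4 The Distribution.** We arrange the positions in nested *blocks*. A block of rank 0 is empty. A block of rank $r\ge1$ consists, in order, of:

1. a *head* of $1+a_{r-1}+\ell_r$ private positions;
2. a *left* block of rank $r-1$;
3. a *gate* of $\ell_r$ public positions;
4. a *right* block of rank $r-1$.

Here $a_r=2a_{r-1}+\ell_r$, with $a_0=0$, counts the public positions of a block of rank $r$. Put $m_r=r+a_r$, so that a head of rank $r$ has length $m_r-m_{r-1}$. The whole string is one block of rank $h$.

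To draw from $P$, first choose all public bits uniformly. Then descend from the outermost block, tossing a fair coin at each block to turn left or right. Record the turn in the first bit of that block's head.

- On a left turn, fill the rest of the head with fresh uniform bits.
- On a right turn, fill it with a copy of the public bits of the left block and the gate.

The heads of unvisited blocks are zero.

Call the $h$ visited blocks the *stages* of the string, and the list of their heads its *cell*. Different right turns copy disjoint sets of bits, so the cell is uniform over $N=2^{m_h}$ values. Every public bit preceding a stage is copied into an earlier head. Thus the heads down to rank $r$ determine the entire prefix through the head of rank $r$. Each possible such prefix has probability $2^{m_{r-1}}/N$.

We now fix the parameters. Put
$$\Lambda=\lceil\epsilon\log n+(A+7)\log\log n\rceil,\qquad h=\left\lfloor\tfrac12\log\frac{\log n-3}{\Lambda}\right\rfloor .$$
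For large $n$ we have $\Lambda\le2\sqrt\epsilon\log n$, so
$$h\ge\tfrac14\log(1/\epsilon)-2.\tag{4.4}$$
If $h<40$, the bound in Theorem 3 is negative and any family satisfying its first condition will do. So assume $h\ge40$.

Set $\ell_r=2m_{r-1}+\Lambda$. Then $m_r\le4m_{r-1}+\Lambda+1$, so $m_h\le4^h\Lambda\le\log n-3$. Enlarge $\ell_h$ until $m_h=\lfloor\log n\rfloor-2$. Now $n/8<N\le n/4$ and $L\le2^{h+1}\log n\le\log^2n$.

Take $J=\lceil\log^4n\rceil$, and let the family consist of the metrics (4.2) for all noise tables. Their values have $O(L\log K)=O(\log^3n)$ bits.

**4.5 Concealing the Turns.** Put $T=\lfloor h/40\rfloor$. Call a set $Z$ of pairs *closed* if it contains, with each pair, every pair of distinct equal-length prefixes of its two strings. One evaluation of (4.2) uses the noise entries of a closed set of at most $L$ pairs.

**Lemma 6** *Fix a database in the support of $P$ with at most $\log n$ points in each cell. Fix the noise on a closed set $Z$ of at most $BTL$ pairs, and choose the other entries independently and uniformly. Draw $q$ independently from $P$. Suppose a deterministic procedure makes at most $T$ evaluations, and evaluates a database distance $d(p,p')$ only after $d(q,p)$ and $d(q,p')$. For large $n$, it guesses all $h$ turns of $q$ with probability at most $1/5$.*

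Proof: *Step 1: unknown noise masks later private bits.* Call a string $v$ of length $k$ *masked* if $v\ne q|k$, if $v$ agrees with $q$ in its public positions, and if $\{v,q|k\}\notin Z$.

Let $U$ be a new array, indexed by strings, of independent uniform noise values. For each masked $v$, let $\phi$ be its first difference from $q$, and replace $e\{v,q|k\}$ by
$$U(v)-(q_\phi-v_\phi)\,q_{k+1}/K .\tag{4.5}$$
Omit the second term unless $k+1$ is a private position.

Given $q$, the entries remain independent, and the law of each moves by at most $1/J$ in total variation. Couple the old and new entries as they are first used. At most $TL$ are used, so the success probability changes by at most $TL/J=o(1)$. We work with the modified values from now on. On seeing an impossible value, the procedure may stop and guess arbitrarily.

For a database point $p$, let $\omega(p)$ be the first $k$ at which either $p|k$ is masked or $p$ differs from $q$ in a public bit. Put $\omega(p)=L$ if there is no such $k$. We claim:

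> $(*)$ The value returned for $d(q,p)$ is unchanged if private bits of $q$ after position $\omega(p)$ are altered.

This is immediate from (4.2) unless $p|\omega(p)$ is masked. In that case, closedness of $Z$ implies that $p|k$ is masked for all $\omega(p)\le k<\delta$, both before and after the alteration. At a private position $k$ with $\omega(p)<k<\delta$, the bit $q_k$ contributes $(q_\phi-p_\phi)q_kK^{-k}$ to (4.2). The second term of (4.5) at position $k-1$ cancels this exactly. Nothing that remains depends on the altered bits, which proves $(*)$.

Likewise, the value of $d(p,p')$ does not depend on private bits of $q$ after $\max(\omega(p),\omega(p'))$. An entry $\{p|k,p'|k\}$ is modified only if one of its strings equals $q|k$. That event, and in that event the bit $q_{k+1}$, are determined by the unaltered prefix.

*Step 2: the fixed entries rarely help.* Consider a stage of $q$ of rank $r$ whose head ends at position $k$. Call it *bad* if $q$ turns left there, and some database point $p$ agrees with $q$ on its gate while $p|k=q|k$ or $\{p|k,q|k\}\in Z$.

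Fix this block and a string $v$ of length $k$. The database points with prefix $v$ show at most $2^{m_{r-1}}\log n$ different values on the gate. Indeed, $v$ determines which of three cases holds.

- These points visit the block. Then they occupy at most $2^{m_{r-1}}$ cells.
- They turn left at a block whose right block contains this one. Then all their visited heads lie within $v$, so they occupy one cell.
- They turn right at a block whose left block contains this one. Then $v$ contains a copy of the gate, so only one value occurs.

Let $u$ range over the possible prefixes ending with the head of a left turn at rank $r$. Let $z(u)$ count the pairs in $Z$ that contain $u$. Given that $q$ begins with $u$, its gate at this stage is uniform. The probability that the stage of rank $r$ is bad is therefore at most
$$\sum_u\frac{2^{m_{r-1}}}N\,(1+z(u))\,\frac{2^{m_{r-1}}\log n}{2^{\ell_r}}\ \le\ \Big(1+\frac{2|Z|}N\Big)\frac{\log n}{2^{\Lambda}}\ =\ O(\log^{-3}n).$$
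So with probability $1-o(1)$ no stage is bad.

*Step 3: each evaluation exposes few stages.* We simulate the procedure while exposing $q$ gradually. First expose the original noise table, the array $U$, and all public bits of $q$.

When the procedure asks for $d(q,p)$, expose further stages in order, one head at a time. At each new stage, say that $p$ *bets right* if it agrees with $q$ on that stage's gate, and *bets left* otherwise. Stop after the first lost bet, or when no stage remains. Answer every evaluation as though the query were the string $\hat q$ obtained from $q$ by setting all unexposed heads to zero.

Suppose no stage is bad. If $p$ bets right and loses, then $\omega(p)$ is at most the last position of that stage's head. If $p$ bets left and loses, then $\omega(p)$ is at most the last position of the gate, and all unexposed heads of $q$ lie after the gate. In both cases $\hat q$ agrees with $q$ through $\omega(p)$. By Step 1, the simulation returns the correct modified values.

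In the simulation, each bet is determined by what has already been exposed, and the next turn is a fair coin given that information. An evaluation thus exposes at most two stages in expectation. The probability that more than $h/2$ stages are ever exposed is at most $4T/h\le1/10$. The unexposed turns remain uniform, so the simulated guess is correct with probability at most $1/10+2^{-h/2}$. Adding the two $o(1)$ errors gives at most $1/5$. □

It remains to account for the index. We use the known device of guessing the stored advice and solving many independent instances with it; see [18].

Proof of Theorem 3: The first assertion was established in Lemma 5 and §4.4.

Suppose a scheme makes at most $h/1200$ expected evaluations under every metric of the family. Stop it if it would exceed $h/120$ evaluations, which happens with probability at most $1/10$. Before each evaluation of $d(p,p')$, insert evaluations of $d(q,p)$ and $d(q,p')$. The total is then at most $T$.

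With probability at least $1-\exp(-4)$, the cell of $q$ contains a database point. By (4.3), every nearest neighbor then lies in that cell and has the same turns as $q$. Use the turns of the returned point as a guess.

Each cell has expected occupancy below 8. So with probability $1-o(1)$, no cell holds more than $\log n$ database points. Choose the noise table uniformly. By averaging, we can fix such a database, and the scheme's random bits, so that the guess is correct with probability at least $1/2$ over the noise table and the query.

Now present $B$ independent queries under one noise table. By Jensen's inequality, all the guesses are correct with probability at least $2^{-B}$. There are $2^B$ possible indexes. Hence some fixed index $I$, used regardless of the noise table, makes all guesses correct with probability at least $4^{-B}$.

Run the $B$ searches in sequence with this $I$. Condition on the earlier queries and on all noise entries used by their evaluations. These entries form a closed set of at most $BTL$ pairs, and the other entries remain independent and uniform. By Lemma 6, the next guess is correct with conditional probability at most $1/5$. So all are correct with probability at most $5^{-B}$, a contradiction.

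Some metric therefore requires more than $h/1200$ expected evaluations, and (4.4) gives the stated bound. □

## 5 Concluding Remarks.

For certifying search with queries distributed like the data, metric spaces fall into two classes. If the Besicovitch constant is finite, then for each fixed $\epsilon>0$, space $O(n^{1+\epsilon})$ gives a bounded expected number of evaluations under every distribution. If it is infinite, the worst distribution requires a linear number, whatever the storage.

The radius-restricted theorem of [1] also applies to spaces of the second class, where Theorem 1 says nothing. Particular distributions on those spaces may still be easy.

Theorem 3 concerns the class of spaces with bounded constant, and an individual space may allow a better trade-off. We have not determined which spaces admit a constant number of evaluations in linear space. Our constants are also large, and exponential in the dimension for normed spaces, so we make no claim about practical performance.
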